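# Post-Intervention Essential Graphs Are Chain Graphs: A Short Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention splits a Markov equivalence class of directed acyclic graphs (DAGs) into subclasses. He and Geng (2008) proved that the essential graph of each subclass is a chain graph with chordal chain components and no induced subgraph $a\to b-c$. In this paper, we give a short proof that works directly with skeletons and v-structures. Given an undirected edge, we delete sinks until exchanging the two ends of the edge becomes a symmetry of the whole class. The two ends therefore have the same parents, and the theorem follows. The proof uses no orientation rules, no sequences of edge reversals and no theory of chordal graphs. It does not assume the corresponding theorem for observational data, and it applies unchanged to any family of interventions.

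**Keywords:** causal networks, chain graphs, directed acyclic graphs, essential graphs, intervention, Markov equivalence class

## 1. Introduction

Directed acyclic graphs (DAGs) are a standard language for causal relationships. Conditional independence relations determine a DAG only up to Markov equivalence (Verma and Pearl, 1990), and the features shared by equivalent DAGs are recorded in their essential graph. Andersson et al. (1997) showed that this graph is a chain graph, that its chain components are chordal, and that it has no induced subgraph $a\to b-c$. He and Geng (2008, Theorem 6) showed that these three properties survive the manipulation of a variable. Their method of active learning rests on this theorem, which lets the remaining edges be oriented one component at a time. Hauser and Bühlmann (2012) extended it to families of intervention targets, and Bang and Didelez (2023) obtained an analogue for variables ordered in tiers.

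The difficult step in these results is to exclude partially directed cycles. Meek (1995) analyzed the graph produced by a set of orientation rules, and then used join trees to identify it with the essential graph. Chickering (1995, Lemma 3) showed that no triangle has exactly two undirected edges, using his theorem that equivalent DAGs are connected by reversals of covered edges. Andersson et al. (1997) and Hauser and Bühlmann (2012) used perfect orderings of chordal graphs to construct members of the class. Studený (2004) described the essential graph through an operation that merges components. He and Geng (2008) took the observational theorem as given and applied two orientation rules. They then argued by two inductions on the run of this algorithm that its output is a chain graph and equals the post-intervention essential graph.

In this paper, we prove the theorem without constructing the essential graph. Two observations suffice. First, if a node is a sink of some DAG in a class, then deleting it from all the DAGs gives another class. Second, if each of two adjacent nodes is a sink of some DAG in a class, then exchanging their names preserves the class. Together these show that the ends of an undirected edge have the same parents. The only result we quote is the criterion of Verma and Pearl (1990), and it serves only to express Markov equivalence in graphical terms.

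The statements proved here are known, and our contribution is the argument. The equality of parent sets is also the key step of Meek (1995, Lemma 1), who proved it for the output of his rules by examining how each edge was oriented. Removal of sinks is the idea behind the extension algorithm of Dor and Tarsi (1992), and Boege et al. (2024, Appendix D) used it to compare equivalent DAGs. Burkovskaya and Starkov (2026) combined deletion and reattachment of nodes with a twin property in an argument about equivalent DAGs in a model of persuasion. Our exchange of two nodes is related to the covered edge reversal of Chickering (1995), but it acts on all members of a class at once.

Section 2 fixes the notation. Section 3 states the results and relates them to those of He and Geng (2008). Section 4 concludes, and Appendix A contains all proofs.

## 2. DAGs and Essential Graphs

All graphs are finite and have no loops. Two nodes are joined by at most one edge, which is either directed, $a\to b$, or undirected, $a-b$. Joined nodes are *adjacent*, or *neighbors*. The *skeleton* of a graph is obtained by ignoring directions. The set of *parents* of $b$ in a graph $H$ is
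$$pa_H(b)=\{a : a\to b \text{ in } H\}.$$
We write $H_\tau$ for the subgraph induced by a node set $\tau$, and $H\setminus s$ for the graph obtained by deleting a node $s$.

A *DAG* has only directed edges and no directed cycle. A *sink* of a DAG is a node with no outgoing edge, and every nonempty DAG has one. A *v-structure* is an induced subgraph $x\to y\leftarrow z$, so that $x$ and $z$ are nonadjacent.

A cycle $v_0,v_1,\ldots,v_k=v_0$ is *partially directed* if every step is $v_{j-1}\to v_j$ or $v_{j-1}-v_j$, and at least one step is directed. A *chain graph* is a graph with no such cycle. The *chain components* of a graph are the node sets of the connected components formed by its undirected edges. An undirected graph is *chordal* if it has no chordless cycle of length at least four.

**Lemma 1** *(Verma and Pearl, 1990) Markov equivalence of two DAGs holds exactly when their skeletons coincide and their v-structures coincide.*

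**Definition 2** *Let $\mathcal C$ be a nonempty set of DAGs with a common skeleton. The essential graph of $\mathcal C$ has this skeleton. It contains $a\to b$ if every member of $\mathcal C$ does, and its remaining edges are undirected.*

The Markov equivalence class of a DAG $G$ is denoted by $[G]$, and its essential graph by $G^*$.

## 3. Essential Graphs after External Interventions

In this section, we first describe the classes that remain after interventions, and then state the properties of their essential graphs.

### 3.1 Post-intervention Equivalence Classes

Manipulating a variable $V_i$ reveals the orientation $e(V_i)$ of the edges at $V_i$. The members of $[G]$ with this orientation form the post-intervention class $[G]_{e(V_i)}$, whose essential graph is denoted by $G^*_{e(V_i)}$.

It takes no extra work to allow several interventions. Let $\mathcal I$ be any family of node sets, called *targets*. We say that an edge is *cut* if some target contains exactly one of its ends.

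**Definition 3** *Two DAGs on the same nodes are $\mathcal I$-equivalent if they have the same skeleton, the same v-structures and the same orientation of every cut edge. An equivalence class of this relation is called an $\mathcal I$-class.*

This is the graphical criterion of Hauser and Bühlmann (2012, Theorem 10), which we take as a definition. By Lemma 1, it covers the following cases.

1. For $\mathcal I=\varnothing$, no edge is cut, and $[G]$ is an $\mathcal I$-class.
2. For $\mathcal I=\{\{V_i\}\}$, the cut edges are those at $V_i$, and $[G]_{e(V_i)}$ is an $\mathcal I$-class.
3. For $\mathcal I=\{\{V_1\},\ldots,\{V_k\}\}$, the class $[G]_{e(V_1)}\cap\cdots\cap[G]_{e(V_k)}$ left by $k$ successive experiments is an $\mathcal I$-class.

### 3.2 Structure of the Essential Graph

All the properties we need come from the following one.

**Theorem 4** *Let $H$ be the essential graph of an $\mathcal I$-class. If $b-c$ is an undirected edge of $H$, then $pa_H(b)=pa_H(c)$.*

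By Theorem 4, a directed edge into one node of a chain component is accompanied by directed edges from the same parent into all the others. This gives the main theorem.

**Theorem 5** *Let $H$ be the essential graph of an $\mathcal I$-class, for example $H=G^*_{e(V_i)}$. Then*

(i) *$H$ is a chain graph,*

(ii) *$H_\tau$ is an undirected chordal graph for every chain component $\tau$ of $H$, and*

(iii) *$H$ has no induced subgraph $a\to b-c$.*

The case $\mathcal I=\{\{V_i\}\}$ is Theorem 6 of He and Geng (2008). The case $\mathcal I=\varnothing$ is the result of Andersson et al. (1997) that they quote as their Lemma 3.

He and Geng abbreviate (ii) by calling $G^*_{e(V_i)}$ chordal. This cannot refer to the whole skeleton, since the DAG formed by $a\to b\to d$ and $a\to c\to d$ has a chordless four-cycle as its skeleton. The skeleton of $G^*_{e(V_i)}$ is, however, also chordal on each *pre-intervention* chain component, by (ii) with $\mathcal I=\varnothing$.

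Theorem 5 also shows that edges can be oriented separately in each component. For $\mathcal I=\varnothing$, the next statement contains Theorems 4 and 5 of He and Geng (2008).

**Corollary 6** *Let $H$ be the essential graph of an $\mathcal I$-class, and orient some or all of its undirected edges arbitrarily. Then every directed cycle and every new v-structure lies within one chain component of $H$.*

The first example below shows how the proof of Theorem 4 works. The second shows why the prescribed edges cannot be arbitrary.

**Example 1.** Let $G$ have the edges $v\to a$, $a\to b$, $a\to c$, $b\to c$ and $c\to s$, and manipulate $v$. Since $G$ has no v-structure, $v\to a$ forces $a\to b$ and $a\to c$, and then $c\to s$. The post-intervention class has two members, which differ on the edge between $b$ and $c$. Exchanging $b$ and $c$ does not preserve this class, because only $c$ is adjacent to $s$. Once the sink $s$ is deleted, the exchange is a symmetry.

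**Example 2.** Among the six acyclic orientations of a triangle on $a,b,c$, keep the three that contain $a\to b$. Their essential graph is the partially directed cycle $a\to b-c-a$. These three DAGs do not form an $\mathcal I$-class, because a target that cuts one edge of a triangle also cuts a second.

## 4. Conclusions

We derived the structure of post-intervention essential graphs from one induction on the number of nodes. Either a sink can be deleted, or the two ends of a given undirected edge are interchangeable. The same argument covers observational data, a single intervention and repeated interventions.

The proof does not supply an algorithm for computing the essential graph. In particular, it neither uses nor reproves the completeness of the two orientation rules that He and Geng (2008) introduced as a tool in their proof.

## Appendix A. Proofs of Theorems

Throughout, $\mathcal C$ is an $\mathcal I$-class and $H$ is its essential graph. When a node is deleted, it is also removed from the targets. This does not change which of the remaining edges are cut. We begin with the two observations used for Theorem 4.

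**Lemma 7** *If $s$ is a sink of some $D\in\mathcal C$, then $H\setminus s$ is the essential graph of the $\mathcal I$-class of $D\setminus s$.*

**Proof** It suffices to show that this class is $\{E\setminus s : E\in\mathcal C\}$. Each $E\setminus s$ belongs to it, since the three conditions of Definition 3 pass to induced subgraphs.

Conversely, let $K$ be $\mathcal I$-equivalent to $D\setminus s$, and form $E$ by adding $s$ to $K$ as a sink with parents $pa_D(s)$. Then $E$ is acyclic, has the skeleton of $D$, and agrees with $D$ on cut edges. The v-structures containing $s$ are the same in $E$ and $D$, because $s$ is a sink with the same parents in both. The other v-structures are those of $K$ and $D\setminus s$, which also coincide. Thus $E\in\mathcal C$ and $K=E\setminus s$. ■

**Lemma 8** *Let $b$ and $c$ be adjacent. Suppose that $b$ is a sink of some $D_b\in\mathcal C$ and $c$ is a sink of some $D_c\in\mathcal C$. Then exchanging the names $b$ and $c$ in any member of $\mathcal C$ gives a member of $\mathcal C$.*

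**Proof** Note that $c\to b$ in $D_b$ and $b\to c$ in $D_c$. Renaming nodes preserves acyclicity, so we only need to check that the exchange preserves the three items that define $\mathcal C$.

1. *The skeleton.* If a node $x\ne b$ were adjacent to $c$ but not to $b$, then $x\to c\leftarrow b$ would be a v-structure of $D_c$ but not of $D_b$. The same argument applies with the roles of $b$ and $c$ reversed. Hence $b$ and $c$ have the same set $N$ of neighbors outside $\{b,c\}$.

2. *The v-structures.* Since $c$ is a sink of $D_c$ and $b$ is adjacent to all of $N$, the v-structures containing $c$ are exactly $x\to c\leftarrow y$ for the nonadjacent pairs $x,y\in N$. Likewise, by $D_b$, those containing $b$ are exactly $x\to b\leftarrow y$ for the same pairs. The exchange swaps these two lists and fixes every other v-structure.

3. *The oriented cut edges.* The edge between $b$ and $c$ is not cut, since $D_b$ and $D_c$ disagree on it. So $b$ and $c$ lie in the same targets, and for each $x\in N$ the edges joining $x$ to $b$ and to $c$ are both cut or both uncut. If they are cut, their orientations throughout $\mathcal C$ are $x\to b$, as in $D_b$, and $x\to c$, as in $D_c$. The exchange swaps each such pair and fixes every other cut edge. ■

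**Proof of Theorem 4.** By symmetry, it suffices to show that if $H$ contains $a\to b$ and $b-c$, then it contains $a\to c$. We use induction on the number of nodes. With fewer than three nodes there is nothing to prove.

Suppose that some member of $\mathcal C$ has a sink $s\notin\{b,c\}$. Then $s\ne a$, because every member contains $a\to b$. By Lemma 7, the induction hypothesis applies to $H\setminus s$, and it gives $a\to c$.

Otherwise, every sink of every member is $b$ or $c$. Since $b-c$ is undirected, some member contains $b\to c$, and its sink must be $c$. Another member contains $c\to b$, and its sink must be $b$. So Lemma 8 applies. For any $E\in\mathcal C$, exchanging $b$ and $c$ in $E$ gives a member of $\mathcal C$, which must contain $a\to b$. Hence $E$ contains $a\to c$. As $E$ was arbitrary, $a\to c$ is in $H$. ■

**Proof of Theorem 5.** Property (iii) is immediate from Theorem 4.

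For (i), suppose that $H$ has a partially directed cycle. Split it into stretches $a\to b-\cdots-c$, each consisting of one directed edge followed by zero or more undirected edges. For each stretch, Theorem 4 gives $a\in pa_H(b)=pa_H(c)$. The resulting edges $a\to c$ form a closed directed walk of positive length. This walk lies in every member of $\mathcal C$, contrary to acyclicity.

For (ii), a directed edge within a chain component $\tau$ would close a partially directed cycle, so $H_\tau$ is undirected by (i). Suppose that $H_\tau$ has a chordless cycle of length at least four. Take any $D\in\mathcal C$ and a sink of the subgraph of $D$ induced by this cycle. This node and its two neighbors on the cycle form a v-structure of $D$, and hence of every member of $\mathcal C$. Two edges of the cycle are then directed in $H$, a contradiction. ■

**Proof of Corollary 6.** By Theorem 5(i), a directed cycle of the new graph uses no directed edge of $H$. A new v-structure uses at least one undirected edge of $H$, and by Theorem 5(iii) its other edge is undirected in $H$ as well. In both cases, all nodes involved are connected by undirected edges of $H$. ■

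## References

S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505-541, 1997.

C. W. Bang and V. Didelez. Do we become wiser with time? On causal equivalence with tiered background knowledge. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2023. arXiv:2306.01638.

T. Boege, K. Kubjas, P. Misra and L. Solus. Colored Gaussian directed acyclic graphical models. arXiv:2404.04024, 2024.

A. Burkovskaya and E. Starkov. Causal persuasion. arXiv:2604.20664, 2026.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, pages 87-98, 1995.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA, 1992.

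A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409-2464, 2012.

Y.-B. He and Z. Geng. Active learning of causal networks with intervention experiments and optimal designs. *Journal of Machine Learning Research*, 9:2523-2547, 2008.

C. Meek. Causal inference and causal explanation with background knowledge. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, pages 403-410, 1995.

M. Studený. Characterization of essential graphs by means of the operation of legal merging of components. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 12:43-62, 2004.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, pages 220-227, 1990.
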